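# A separation principle with exponentially small loss for constrained output feedback under ellipsoidal noise and measured nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much robustness is lost when hard constraints must be enforced from noisy outputs instead of delayed state measurements. We consider globally Lipschitz, exponentially detectable systems whose additive process and measurement noise lie in one common nondegenerate ellipsoid. Suppose that the nonlinearity acts only through measured variables and that its curvature times the noise bound is at most $1/2$. Then every controller that enforces the constraints using the exact state delayed by $D$ steps can be run on the outputs alone, and the tolerable noise bound drops by only $O(e^{-cD})$. The delayed state is replaced by a smoother that solves convex programs and is designed independently of the controller and the constraints. The proof rests on a new property of set-membership estimation: for every data sequence, the non-falsified set is exponentially close to the set generated by one suitably chosen past state. Consequently, $O(\log(1/\delta))$ stored samples give estimates that are exact up to $\delta$ in the noise bound and keep model predictive control (MPC) recursively feasible. For compact constraints, controllers with $O(\log^2(1/\delta))$ bits of memory come within $\delta$ of the best noise bound. For general smooth nonlinearities, the separation, estimation and MPC results hold with an additional loss that is quadratic in the size of the uncertainty. Examples show that this term and the common ellipsoid are both needed, and that the convergence cannot be faster than exponential.

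## I. Introduction

A controller that must respect hard constraints under bounded noise has to act safely for every state that the measurements have not ruled out. The set of these states, the *non-falsified set*, is a sufficient statistic for the problem [2], [3], but its description grows with every sample. Implementable schemes replace it by something simpler, usually at an unknown price. In this paper, we identify a setting in which one past state and a short data window replace the entire history at an exponentially small price. This reduces output feedback to a finite-dimensional problem with perfect information.

#### Related work

Exact separation results for constrained output feedback use the non-falsified set itself as the controller state [2], [3], or families of such sets [4]. They lose nothing, but the controller state is infinite-dimensional.

Tube-based MPC instead combines an observer with an offline error bound [5]. Set-membership estimates were brought into MPC in [6], and the resulting conflict between fixed complexity and recursive feasibility was addressed in [7], [8]. Köhler, Müller and Allgöwer [1] extended these ideas to nonlinear systems with a Euclidean noise bound. Their set-membership bound needs the global solution of a nonconvex program [1, Rk. 3]. They also leave open how linearization-based set-valued estimators such as [9] can supply the predictable bounds that MPC requires [1, Rk. 4]. These MPC schemes are shown to be safe, but they are not compared with the best possible controller.

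Fixed-complexity estimators enclose old information in a larger, simpler set [10], [11]. For linear systems, the gap between set-membership filters with different initial sets can be kept bounded [12]. In stochastic control, finite windows are near-optimal if the filter forgets its prior quickly [13], [14]. That argument is not available here, since the non-falsified set can forget as slowly as $1/M$ over $M$ steps (Remark 1).

Two of our ingredients have classical relatives. The convexity argument in Lemma 1 is related to Polyak's principle for images of small balls [15]. Driving a controller by a fictitious trajectory resembles control with a guide [16].

#### Contribution

All results assume additive noise in a common nondegenerate ellipsoid, exponential detectability, and global Lipschitz and curvature bounds (Assumptions 1–3). We first describe them for measured nonlinearities with curvature times noise bound at most $1/2$. This class contains all detectable linear systems, and it contains the quadrotor of [1] on its constraint set.

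1. The prior set can be replaced by a *single point inside it*, with an error after $M$ steps that is exponentially small in $M$ (Theorem 1). This gives a convex estimator with logarithmic memory (Theorem 2).
2. Any safe controller that uses the delayed state remains safe, for an exponentially close noise bound, when that state is replaced by a smoothed estimate (Theorem 3). The constraints are arbitrary, and the controller need not be continuous.
3. MPC based on the estimator inherits the guarantees of any policy in its search class (Theorem 4). For compact constraints, near-optimal controllers with quasi-polynomially many states exist (Theorem 5).

For general smooth nonlinearities, Theorems 2–4 hold with an additional quadratic loss. Section V and the Appendix give lower bounds.

#### Notation

The Euclidean norm is $\|\cdot\|$, the Minkowski sum is $\oplus$, and $H^\dagger$ is the Moore–Penrose inverse. Primes on maps denote derivatives with respect to the state. We write $y_{[a,b]}=(y_a,\dots,y_b)$, which is empty for $b<a$.

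## II. Preliminaries

### A. Problem setup

We consider the system
$$x_{t+1}=f(x_t,u_t)+E_{\mathrm x}w_t,\qquad y_t=h(x_t,u_t)+E_{\mathrm y}w_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb U\subseteq\mathbb R^m$, $y_t\in\mathbb R^p$ and $w_t\in\mathbb R^q$. The initial state lies in a known nonempty, compact, convex set $\mathbb E_0$. The constraints are $(x_t,u_t)\in\mathbb Z_t$. The sets $\mathbb Z_t$ are arbitrary and may depend on $y_{[0,t-1]}$.

**Definition 1** (Safe controllers). An *output feedback* has the form $u_t=\pi_t(y_{[0,t-1]})$. A *$D$-delayed state feedback* has the form $u_t=\pi_t(y_{[0,t-1]},x_{[0,t-D]})$. A controller is *safe at level $r$* if the constraints hold for all $t$, all $x_0\in\mathbb E_0$, and all noise sequences with $\|w_t\|\le r$.

**Assumption 1** (Ellipsoidal noise). The noise satisfies $\|w_t\|\le\bar w$, and $H:=[E_{\mathrm x}^\top\ \ E_{\mathrm y}^\top]^\top$ has full row rank.

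Partition $H^\dagger=[J\ \ K]$, so that $E_{\mathrm x}J=I$, $E_{\mathrm x}K=0$, $E_{\mathrm y}J=0$ and $E_{\mathrm y}K=I$. We measure states in the norm $|x|:=\|Jx\|$, with unit ball $\mathbb B$. Define
$$G(x,u,y):=K(y-h(x,u))-Jf(x,u).$$
The *residual* $Jx^++G(x,u,y)$ is the smallest noise vector that produces the transition $x\to x^+$ and the output $y$. A state sequence is *$r$-consistent* with the data if all its residuals have norm at most $r$. The non-falsified sets at level $r$ are $\mathbb E^r_0=\mathbb E_0$ and $\mathbb E^r_{t+1}=\mathcal F_r(\mathbb E^r_t,u_t,y_t)$, where
$$\mathcal F_r(S,u,y):=\{x^+\mid \exists x\in S:\ \|Jx^++G(x,u,y)\|\le r\}.$$
This map is monotone in $S$ and $r$, and
$$\mathcal F_r(S,u,y)\oplus\varepsilon\mathbb B\subseteq\mathcal F_{r+\varepsilon}(S,u,y). \tag{2}$$

### B. Detectability

**Assumption 2** (Exponential detectability). There exist a function $W$ and constants $c_W,\gamma>0$, $\eta\in[0,1)$ such that $|x-z|\le W(x,z)\le c_W|x-z|$ and
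$$W(x^+,z^+)\le\eta W(x,z)+\gamma\|w-\tilde w\|$$
for all transitions $x\to x^+$ and $z\to z^+$ of (1), with noise $w$ and $\tilde w$, that have the same input and the same output.

If the system has a $\delta$-IOSS Lyapunov function [1, Def. 2] with quadratic bounds and gains, a multiple of its square root satisfies this assumption. Writing $\operatorname{diam}_W S:=\sup_{x,z\in S}W(x,z)$, we obtain
$$\operatorname{diam}_W\mathcal F_r(S,u,y)\le\eta\operatorname{diam}_WS+2\gamma r. \tag{3}$$

### C. Regularity

We fix a reference level $r>0$, at which competing controllers have to be safe.

**Assumption 3** (Curvature). The maps $f,h$ are twice continuously differentiable in $x$, and $\|G(x,u,y)-G(z,u,y)\|\le\kappa|x-z|$ for some $\kappa>0$. In addition, one of the following holds for all $x,z,u,y$, with $\Delta=x-z$.

**(a)** *Measured nonlinearity.* There is $L\ge0$ with $Lr\le1/2$ such that, for all $s\in[0,1]$,
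$$\|G''(z+s\Delta,u,y)[\Delta,\Delta]\|\le L\,\|E_{\mathrm y}^\dagger(h(x,u)-h(z,u))\|^2.$$
In this case we set $\Lambda:=0$.

**(b)** *General nonlinearity.* There is $\Lambda\ge0$ with $\|G'(x,u,y)-G'(z,u,y)\|\le\Lambda|\Delta|$ in the induced norm. In this case we set $L:=0$.

For example, let $f=Ax+\phi(Cx,u)$ and $h=Cx$, where $(A,C)$ is detectable and $\phi$ has bounded continuous first and second derivatives in its first argument. Then (a) holds for small $r$, and for every $r$ if $\phi$ is affine in that argument. Assumption 2 holds with a norm in which some $A-L_{\mathrm o}C$ is a contraction, because equal outputs imply $C(x-z)=-E_{\mathrm y}(w-\tilde w)$.

For a window length $M\ge1$, define
$$R:=\max\Big\{\operatorname{diam}_W\mathbb E_0,\ \frac{4\gamma r}{1-\eta}\Big\},\qquad \bar\eta:=\frac{1+\eta}2,\qquad \nu:=\max\{1,40\gamma\kappa\},$$
$$\rho:=\bar\eta^{1/\nu}<1,\qquad \varepsilon_M:=2R\rho^M .$$
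By (3), $\operatorname{diam}_W\mathbb E_t^r\le R$ for all $t$. The only design condition is
$$\bar w+\Lambda R^2+\varepsilon_M\le r. \tag{4}$$

## III. State estimation bounds

We first show how to pass from one consistent trajectory to another without exceeding the noise bound (Sec. III-A). We then use this to replace a prior set by one point (Sec. III-B) and obtain a recursive estimator (Sec. III-C).

### A. Blending two trajectories

To treat both cases of Assumption 3 together, we use the following notion.

**Definition 2** (Model). A *model* is a twice continuously differentiable map $\hat G:\mathbb R^n\to\mathbb R^q$ with Lipschitz constant $\kappa$ whose residual $N(x,x^+):=Jx^++\hat G(x)$ satisfies
$$\|\hat G''(z+s\Delta)[\Delta,\Delta]\|\le L\min\{\|N(x,x^+)-N(z,z^+)\|,\ \kappa|\Delta|\}^2 \tag{5}$$
for all $x,x^+,z,z^+$ and $s\in[0,1]$, where $\Delta=x-z$.

Every first-order Taylor polynomial of $G(\cdot,u,y)$ is a model. In case (a), $G(\cdot,u,y)$ is itself a model. Indeed, $E_{\mathrm y}$ maps both $N(x,x^+)-N(z,z^+)$ and $G(x,u,y)-G(z,u,y)$ to $h(z,u)-h(x,u)$. Both vectors are therefore at least as long as $E_{\mathrm y}^\dagger(h(x,u)-h(z,u))$.

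**Lemma 1.** *Consider a model and a level $\omega>0$ with $L\omega\le1/2$. Let $w=N(z,z^+)$ and $\tilde w=N(x,x^+)$ have norm at most $\omega$. Put $b=\|\tilde w-w\|$, $\Delta=x-z$, and*
$$v(\lambda,\mu):=N\big(z+\lambda\Delta,\ z^++\mu(x^+-z^+)\big).$$

*(i) For $\mu\in[0,1]$,*
$$\|v(\mu,\mu)\|^2\le(1-\mu)\|w\|^2+\mu\|\tilde w\|^2-\tfrac7{16}\mu(1-\mu)b^2.$$

*(ii) If $\langle w,\hat G'(z)\Delta\rangle\ge0$, $\,0\le\lambda\le\mu\le1$, and*
$$(\mu-\lambda)\,\kappa|\Delta|\le\tfrac1{10}\,b\sqrt\mu\,(1-\mu), \tag{6}$$
*then $\|v(\lambda,\mu)\|\le\omega$.*

*Proof.* Let $\varphi(s)=\hat G(z+s\Delta)$, $g=\kappa|\Delta|$ and $Q=\mu(1-\mu)b^2$. Then $\|\varphi'\|\le g$ and $\|\varphi''\|\le L\min\{b,g\}^2$ on $[0,1]$. Since $b\le2\omega$, we have $Q\le\omega^2$.

**Part I:** The error bound for linear interpolation gives
$$v(\mu,\mu)=w+\mu(\tilde w-w)+e,\qquad \|e\|\le LQ/2 .$$
Moreover,
$$\|w+\mu(\tilde w-w)\|^2=(1-\mu)\|w\|^2+\mu\|\tilde w\|^2-Q\le\omega^2 .$$
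The vector $e$ increases this square by at most $L\omega Q+L^2Q^2/4\le\frac9{16}Q$. This proves (i).

**Part II:** Let $\theta=\mu-\lambda$ and $\zeta=\varphi(\mu)-\varphi(\lambda)$. Then $v(\lambda,\mu)=v(\mu,\mu)-\zeta$ and $\|\zeta\|\le\theta g$. For $s\in[0,\mu]$,
$$\langle w,\varphi'(s)\rangle\ge\langle w,\varphi'(0)\rangle-\omega L\mu bg\ge-\mu bg/2,$$
and hence $\langle w,\zeta\rangle\ge-\theta\mu bg/2$. Also, $\|v(\mu,\mu)-w\|\le\mu b+LQ/2\le\frac32\mu b$. Therefore
$$\begin{aligned}\|v(\lambda,\mu)\|^2&=\|v(\mu,\mu)\|^2-2\langle w,\zeta\rangle-2\langle v(\mu,\mu)-w,\zeta\rangle+\|\zeta\|^2\\&\le\omega^2-\tfrac7{16}Q+4\theta\mu bg+\theta^2g^2 .\end{aligned}$$
By (6), $\theta\mu bg\le Q/10$ and $\theta^2g^2\le Q/100$. Since $0.41<7/16$, claim (ii) follows. ∎

By (i), the set $\{(x,x^+)\mid\|N(x,x^+)\|\le\omega\}$ is convex, and $\|N\|^2$ is convex on it. Claim (ii) says that the slack gained by averaging two noise vectors pays for a move towards $x$. The sign condition removes the first-order cost of that move.

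### B. Replacing the prior by a single state

Consider models $\hat G_0,\dots,\hat G_{M-1}$ with residuals $N_k$, and a level $\omega\in(0,r]$. A *model trajectory* is a sequence with $\|N_k(x_k,x_{k+1})\|\le\omega$ for all $k$. Define
$$\mathcal G_k(S):=\{x^+\mid\exists x\in S:\ \|N_k(x,x^+)\|\le\omega\}.$$
For a compact convex set $S_0$, let $S_{k+1}=\mathcal G_k(S_k)$. These sets are convex by Lemma 1(i), and compact because $J$ is injective.

Suppose that $S_M\neq\emptyset$. Choose any $z_M\in S_M$ and go backwards in time, always selecting a predecessor that needs the least noise:
$$z_k\in\arg\min_{z\in S_k}\|N_k(z,z_{k+1})\|^2,\qquad k=M-1,\dots,0. \tag{7}$$
The minimum is at most $\omega^2$. Adding this bound as a constraint makes (7) a convex program. We call $\xi:=z_0$ the *anchor*.

We use detectability in the following form. For any two model trajectories $x,z$ that start in $S_0$, with $b_k:=\|N_k(x_k,x_{k+1})-N_k(z_k,z_{k+1})\|$, we require
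$$|x_k-z_k|\le d_k,\qquad\text{where } d_0=R,\quad d_{k+1}=\bar\eta d_k+\gamma b_k. \tag{8}$$
For the exact models of case (a), this follows from Assumption 2 whenever $\operatorname{diam}_WS_0\le R$.

**Theorem 1.** *Suppose that $L\omega\le1/2$, $S_M\ne\emptyset$, and (8) holds. Then the set $T:=\mathcal G_{M-1}\circ\dots\circ\mathcal G_0(\{\xi\})$ generated by the anchor satisfies*
$$T\subseteq S_M\subseteq T\oplus\varepsilon_M\mathbb B .$$

*Proof.* The first inclusion holds because $\xi\in S_0$. For the second, let $x$ be any model trajectory starting in $S_0$, let $z$ be given by (7), and put $\Delta_k=x_k-z_k$. We construct a model trajectory that starts at $\xi$ and ends near $x_M$.

**Part I:** The sequence $z$ is a model trajectory. Since $S_k$ is convex and contains $x_k$, optimality in (7) gives
$$\langle N_k(z_k,z_{k+1}),\hat G_k'(z_k)\Delta_k\rangle\ge0 .$$
Furthermore, $0<d_k\le R$ for all $k$, because $b_k\le2r$ and $\bar\eta R+2\gamma r\le R$.

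**Part II:** Define
$$\beta_k=\frac{b_k}{\kappa d_k},\qquad a_0=1,\qquad a_{k+1}=\frac{a_k}{1+\beta_k/20},\qquad\lambda_k=(1-a_k)^2 .$$
Then $0=\lambda_0\le\lambda_1\le\dots<1$. With $\mu=\lambda_{k+1}$, we have $a_{k+1}=1-\sqrt\mu\le1-\mu$, and thus
$$\lambda_{k+1}-\lambda_k\le2\sqrt\mu\,(a_k-a_{k+1})=\tfrac1{10}\sqrt\mu\,a_{k+1}\beta_k\le\tfrac1{10}\sqrt\mu\,(1-\mu)\beta_k .$$
Multiplying by $\kappa|\Delta_k|\le\kappa d_k$ gives (6). By Lemma 1(ii), $z_k+\lambda_k\Delta_k$ is a model trajectory. It starts at $\xi$, so $z_M+\lambda_M\Delta_M\in T$.

**Part III:** Since $\bar\eta\ge1/2$, we have $\gamma\kappa/\bar\eta\le\nu/20$. Bernoulli's inequality yields
$$d_{k+1}=\bar\eta d_k\Big(1+\frac{\gamma\kappa}{\bar\eta}\beta_k\Big)\le\bar\eta d_k\Big(1+\frac{\beta_k}{20}\Big)^{\nu}=\bar\eta d_k\Big(\frac{a_k}{a_{k+1}}\Big)^{\nu}.$$
Hence $a_M^\nu d_M\le\bar\eta^MR$. With $d_M\le R$ and $\nu\ge1$, this gives $a_Md_M\le R\rho^M$. The distance from $x_M$ to $T$ is therefore at most
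$$(1-\lambda_M)|\Delta_M|\le2a_Md_M\le\varepsilon_M .\qquad∎$$

Part III balances two effects. If two trajectories use similar noise, detectability brings them together. If they use different noise, there is slack to move from one to the other.

**Remark 1** (The choice of the anchor matters). Consider $x^+=x+w_1$, $y=x+w_2$, with $\omega=1$ and data $y_k=k$. The offset $e_k=x_k-k$ must satisfy $(1+e_{k+1}-e_k)^2+e_k^2\le1$. From $e_0=0$, only offsets $e_M\le0$ are reachable. From $e_0=1/2$, the choice $e_{k+1}=e_k-1+\sqrt{1-e_k^2}\ge e_k-e_k^2$ gives $1/e_{k+1}\le1/e_k+2$, so $e_M\ge1/(2M+2)$.

The priors $\{0\}$ and $[0,1/2]$ thus lead to sets that are at least $1/(2M+2)$ apart. Neither an enlarged prior nor an arbitrary consistent past state achieves the rate of Theorem 1. Even the true past state, which may be $x_0=0$, fails to do so.

### C. Recursive estimator

Set $\omega:=\bar w+\Lambda R^2/2$ and $\hat{\mathbb E}_0:=\mathbb E_0$.

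**Algorithm 1** (Anchored estimator). After receiving $(u_t,y_t)$:

1. In case (a), set $\hat G_t=G(\cdot,u_t,y_t)$. In case (b), let $\hat G_t$ be its first-order Taylor polynomial at any point of $\hat{\mathbb E}_t$.
2. If $t+1$ is not a multiple of $M$, set $\hat{\mathbb E}_{t+1}=\mathcal G_t(\hat{\mathbb E}_t)$.
3. If $t+1=(j+1)M$, compute the anchor $\xi_{jM}$ for the prior $\hat{\mathbb E}_{jM}$ and the models $\hat G_{jM},\dots,\hat G_t$. Set
$$\hat{\mathbb E}_{t+1}=\mathcal G_t\circ\dots\circ\mathcal G_{jM}(\{\xi_{jM}\})\oplus\varepsilon_M\mathbb B ,$$
and discard everything older than time $jM$.

After the first block, $\hat{\mathbb E}_t$ is described by one anchor and fewer than $2M$ models. Each block requires $M+1$ convex programs with $O(Mn)$ variables. For affine models and a polytopic or ellipsoidal $\mathbb E_0$, these are second-order cone programs.

**Theorem 2.** *Let Assumptions 1–3 and (4) hold. For every input sequence and all $t$, the set $\hat{\mathbb E}_t$ is compact and convex, and*
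$$\mathcal F_{\bar w}(\hat{\mathbb E}_t,u_t,y_t)\subseteq\hat{\mathbb E}_{t+1}\subseteq\mathcal F_r(\hat{\mathbb E}_t,u_t,y_t). \tag{9}$$
*In particular, $x_t\in\mathbb E^{\bar w}_t\subseteq\hat{\mathbb E}_t\subseteq\mathbb E^r_t$.*

*Proof.* We use induction. Suppose that (9) holds before time $t$ and that $\hat{\mathbb E}_k$ is compact and convex for $k\le t$. By monotonicity, these sets contain $x_k$ and have $W$-diameter at most $R$.

**Part I:** On $\hat{\mathbb E}_k$, the mismatch $G(\cdot,u_k,y_k)-\hat G_k$ has norm at most $\Lambda R^2/2$ and Lipschitz constant at most $\Lambda R$. In case (a), it vanishes. Hence
$$\mathcal F_{\bar w}(\hat{\mathbb E}_t,u_t,y_t)\subseteq\mathcal G_t(\hat{\mathbb E}_t)\subseteq\mathcal F_{\bar w+\Lambda R^2}(\hat{\mathbb E}_t,u_t,y_t). \tag{10}$$
This proves (9) when step 2 applies.

**Part II:** Let $t+1=(j+1)M$. Two model trajectories $\tilde x,z$ starting in $\hat{\mathbb E}_{jM}$ remain in $\hat{\mathbb E}_k$ for $k\le t$. Their residuals with respect to $G$ therefore differ by at most $b_k+\Lambda R|\tilde x_k-z_k|$. These residuals are noise vectors that generate the two transitions with the same output. Assumption 2 gives
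$$W(\tilde x_{k+1},z_{k+1})\le(\eta+\gamma\Lambda R)\,W(\tilde x_k,z_k)+\gamma b_k .$$
By (4), $\gamma\Lambda R\le\gamma r/R\le(1-\eta)/4$, so (8) holds. Since $x_{t+1}\in\mathcal G_t(\hat{\mathbb E}_t)$, Theorem 1 applies and yields
$$\mathcal G_t(\hat{\mathbb E}_t)\subseteq\hat{\mathbb E}_{t+1}\subseteq\mathcal G_t(\hat{\mathbb E}_t)\oplus\varepsilon_M\mathbb B .$$
Together with (10), (2) and (4), this proves (9). Both update steps preserve compactness and convexity. ∎

In case (a), a gap $\delta=r-\bar w$ thus requires $M=O(\log(1/\delta))$ samples. This number depends on the state dimension only through $\eta,\gamma,\kappa$ and $R$.

**Remark 2** (Predictable bounds). Let $\bar e_t=\operatorname{diam}_W\hat{\mathbb E}_t$ and choose any $\hat x_t\in\hat{\mathbb E}_t$. Then (3), (9) and the identity $E_{\mathrm x}G=-f$ give
$$W(\hat x_t,x_t)\le\bar e_t,\qquad \|\hat x_{t+1}-f(\hat x_t,u_t)\|\le\|E_{\mathrm x}\|(\kappa\bar e_t+r),\qquad\bar e_{t+1}\le\eta\bar e_t+2\gamma r.$$
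These are the three properties required in [1, Sec. III]. In case (b), they are delivered by a linearization-based set-valued estimator without an auxiliary observer.

## IV. Robust output feedback

We now derive the separation principle (Sec. IV-A), its consequence for MPC (Sec. IV-B), and a bound on the controller memory (Sec. IV-C).

### A. Separation principle

The anchors can be joined to form a trajectory. Since $\xi_{(j+1)M}\in\hat{\mathbb E}_{(j+1)M}$, some model trajectory from $\xi_{jM}$ ends within $\varepsilon_M$ of $\xi_{(j+1)M}$. We find one by solving a convex feasibility problem at time $(j+2)M$, before block $j$ is discarded. Its intermediate points define $\xi_k$ for $jM<k<(j+1)M$.

At a time $t$ with $(j+1)M\le t<(j+2)M$, the points $\xi_{[0,jM]}$ are available, and $jM>t-2M$. Thus $\xi$ is a smoother with lag $2M$ that never revises its output.

**Theorem 3.** *Let Assumptions 1–3 and (4) hold, and let $\pi$ be any $2M$-delayed state feedback that is safe at level $r$. Then the output feedback*
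$$u_t=\pi_t\big(y_{[0,t-1]},\ \xi_{[0,t-2M]}\big) \tag{11}$$
*is safe at level $\bar w$.*

*Proof.* Fix a closed-loop trajectory under (11) and a time $t$.

**Part I:** We construct an $r$-consistent sequence $\tilde x_{[0,t]}$ with
$$\tilde x_0\in\mathbb E_0,\qquad\tilde x_{[0,t-2M]}=\xi_{[0,t-2M]},\qquad\tilde x_t=x_t .$$
For $t<M$, take the true trajectory. Otherwise, let $(j+1)M\le t<(j+2)M$. By Theorem 2, $x_t\in\hat{\mathbb E}_t$. By the definition of this set, there is a path from $\xi_{jM}$ to $x_t$ whose model residuals have norm at most $\omega$, except for the transition into time $(j+1)M$, where the bound is $\omega+\varepsilon_M$.

Prepend $\xi_{[0,jM-1]}$ to this path. All model residuals of the resulting sequence $\tilde x$ have norm at most $\omega+\varepsilon_M$, and $\tilde x_k\in\hat{\mathbb E}_k$ for all $k$. Its residuals with respect to $G$ are therefore bounded by $\omega+\varepsilon_M+\Lambda R^2/2\le r$.

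**Part II:** Run the delayed state feedback $\pi$ on system (1), starting from $\tilde x_0$ and using these residuals as noise. We claim that this closed loop has states $\tilde x_k$ and the recorded inputs and outputs. If this is true before time $k\le t$, then $\pi$ receives $y_{[0,k-1]}$ and $\tilde x_{[0,k-2M]}=\xi_{[0,k-2M]}$, so it applies $u_k$. For $k<t$, the residual then produces $y_k$ and $\tilde x_{k+1}$.

Since $\pi$ is safe at level $r$, we conclude that $(x_t,u_t)=(\tilde x_t,u_t)\in\mathbb Z_t$. ∎

Let $w^\star$ and $w^\star_D$ be the suprema of the levels at which a safe output feedback, respectively a safe $D$-delayed state feedback, exists. We set them to zero if there is no such level.

**Corollary 1.** *Let $H$ have full row rank, and let Assumptions 2–3 hold with $r=w^\star_{2M}\in(0,\infty)$. Then*
$$0\le w^\star_{2M}-w^\star\le\Lambda R^2+2R\rho^M .$$

*Proof.* Every output feedback is a delayed state feedback, which gives the lower bound. The upper bound is trivial if its right-hand side is at least $r$. Otherwise, apply Theorem 3 at levels increasing to $r$, and use that $R$ is nondecreasing in the level. ∎

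**Remark 3** (Reduction to perfect information). For constant constraints and $t\ge D$, a delayed state feedback observes the tuple $(x_{t-D},u_{[t-D,t-1]},y_{[t-D,t-1]})$. This tuple determines the possible values of $x_t$ and, together with $u_t$, the possible next tuples. After the first $D$ steps, designing such a controller is a robust invariance problem with a fully measured state of dimension $n+D(m+p)$. Infeasibility of the delayed problem rules out every output feedback. Feasibility yields an output feedback through Theorem 3.

### B. Output-feedback MPC

Let $\mathbb Z_t=\mathbb Z$ be constant. Let $\Pi$ be a class of output feedbacks that is closed under shifts: if $\pi\in\Pi$ and $y\in\mathbb R^p$, then $\pi^y_k(\cdot):=\pi_{k+1}(y,\cdot)$ defines an element of $\Pi$. One example is the class of all output feedbacks. Another consists of finitely many free steps followed by a fixed terminal controller whose initial state is free.

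For a set $S$, a policy $\pi$ and a hypothetical output sequence, we predict $S_0=S$ and $S_{k+1}=\mathcal F_r(S_k,u_k,y_k)$, with inputs given by $\pi$. We call $\pi$ *feasible for $S$* if $S_k\times\{u_k\}\subseteq\mathbb Z$ for all $k$ and all output sequences. Given a stage cost $\ell$ and a target value $\bar\ell$, define
$$\mathcal J(\pi,S):=\sup\ \sum_{k=0}^{T-1}\Big(\sup_{x\in S_k}\ell(x,u_k)-\bar\ell\Big)\ \ge0 .$$
The outer supremum is over $T\ge0$ and all output sequences for which the sets in the sum are nonempty.

At time $t$, the MPC selects a policy $\pi^t\in\Pi$ that is feasible for $\hat{\mathbb E}_t$ and applies its first input. For $t\geq1$, its cost on $\hat{\mathbb E}_t$ must not exceed that of the shifted previous policy.

**Theorem 4.** *Let Assumptions 1–3 and (4) hold, and let $\pi^0\in\Pi$ be feasible for $\mathbb E_0$ with finite cost. Then the MPC is recursively feasible, $(x_t,u_t)\in\mathbb Z$ for all $t$, and, for all $T$,*
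$$\sum_{t=0}^{T-1}\big(\ell(x_t,u_t)-\bar\ell\big)\le\mathcal J(\pi^0,\mathbb E_0).$$

*Proof.* The shift of $\pi^t$ by $y_t$ is feasible for $\mathcal F_r(\hat{\mathbb E}_t,u_t,y_t)$. Shrinking a set preserves feasibility and does not increase the cost. By (9), the shifted policy is therefore feasible for $\hat{\mathbb E}_{t+1}$. Since $x_t\in\hat{\mathbb E}_t$, the constraints hold and
$$\mathcal J(\pi^{t+1},\hat{\mathbb E}_{t+1})\le\mathcal J(\pi^t,\hat{\mathbb E}_t)-\big(\ell(x_t,u_t)-\bar\ell\big).$$
Summing over $t$ and using $\mathcal J\ge0$ completes the proof. ∎

Apart from the gap in (4), any conservatism thus comes from the choice of $\Pi$. That choice also determines the cost of the policy optimization.

### C. Finite-state controllers

A *finite-state controller* has the form $u_t=k(\sigma_t)$, $\sigma_{t+1}=g(\sigma_t,y_t)$, with $\sigma_t$ in a finite set. Tracking the non-falsified set on a grid of spacing $\delta$, by the subset construction [17], uses up to $2^{O(\delta^{-n})}$ states. Anchors reduce this to a quasi-polynomial number.

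**Theorem 5.** *Let $H$ have full row rank and let Assumptions 2 and 3(a) hold. Let $\mathbb Z_t=\mathbb Z\subseteq\mathbb R^n\times\mathbb U$ be compact, and let $f,h$ be Lipschitz in $(x,u)$ on bounded sets. Suppose that some output feedback is safe at level $r$. Then there is $C>0$ such that, for every $\delta\in(0,r)$, a controller with at most $\exp(C\log^2(2+1/\delta))$ states is safe at level $r-\delta$.*

*Proof.* Choose the least $M\ge2$ with $3\varepsilon_M\le\delta$. Put $\varepsilon=\varepsilon_M$ and $\bar w=r-3\varepsilon$.

**Part I:** Let $\mathcal W$ be the family of initial sets from which some output feedback is safe at level $r$. It contains $\mathbb E_0$ and is closed under taking subsets. For nonempty $S\in\mathcal W$, let $k(S)$ be the first input of such a feedback. Then $S\times\{k(S)\}\subseteq\mathbb Z$, and $\mathcal F_r(S,k(S),y)\in\mathcal W$ for all $y$.

**Part II:** Let $X$ and $U$ be the projections of $\mathbb Z$. Let $Y$ be the bounded set of outputs generated by $X$, $U$ and noise of level $r$. Round the data in $U\times Y$ to a finite subset, so that $G(x,\cdot,\cdot)$ changes by at most $\varepsilon$ for $x\in X$. Write $\tilde{\mathcal F}_\omega$ for the update with rounded data. Cover $X$ by closed cubes of $|\cdot|$-diameter at most $\varepsilon/\kappa$. Both discretizations have size polynomial in $1/\varepsilon$.

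Starting from $S_0=\hat{\mathbb E}_0=\mathbb E_0$, apply $u_t=k(\hat{\mathbb E}_t)$. Within a block, update
$$S_{t+1}=\tilde{\mathcal F}_{\bar w+\varepsilon}(S_t),\qquad\hat{\mathbb E}_{t+1}=\tilde{\mathcal F}_{\bar w+2\varepsilon}(\hat{\mathbb E}_t).$$
At the end of a block, compute the anchor $\xi$ for the rounded data at level $\bar w+\varepsilon$, and take a cube $\mathcal Q\ni\xi$. Reset both sets to $\tilde{\mathcal F}^M_{\bar w+\varepsilon}(\mathcal Q)\oplus\varepsilon\mathbb B$, where the superscript denotes propagation through the block.

**Part III:** We show by induction that $x_t\in S_t\subseteq\hat{\mathbb E}_t\subseteq\mathbb E_t^r$ and $\hat{\mathbb E}_t\in\mathcal W$. These properties imply $(x_t,u_t)\in\mathbb Z$ and $\hat{\mathbb E}_t\subseteq X$. Hence $x_{t+1}\in\tilde{\mathcal F}_{\bar w+\varepsilon}(S_t)$. At a reset, this set is contained in $S_{t+1}$ by Theorem 1.

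For the upper inclusion at a reset, consider a path from $\mathcal Q$ to a point of $\hat{\mathbb E}_{t+1}$. Moving its first point to $\xi$ changes the first residual by at most $\varepsilon$. The term $\varepsilon\mathbb B$ affects only the last residual, which is a different one because $M\ge2$. Thus, with or without a reset,
$$\hat{\mathbb E}_{t+1}\subseteq\tilde{\mathcal F}_{\bar w+2\varepsilon}(\hat{\mathbb E}_t)\subseteq\mathcal F_r(\hat{\mathbb E}_t,u_t,y_t).$$
Part I completes the induction.

The controller state consists of at most one cube and fewer than $2M$ rounded data pairs. Both $M$ and $\log(2+1/\varepsilon)$ are $O(\log(2+1/\delta))$, which gives the stated count. ∎

Whenever the inputs and the sets $\mathbb E_t^r$ remain in known compact sets, the same construction is an estimator with $O(\log^2(1/\delta))$ bits and $\mathbb E_t^{r-\delta}\subseteq\hat{\mathbb E}_t\subseteq\mathbb E_t^r$. The Appendix shows that this order is optimal for estimators.

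## V. Examples

#### Quadrotor

Consider the Euler-discretized quadrotor of [1, Sec. V], with $\bar w=0.9\cdot10^{-3}$. Each of its ten state equations has its own noise component. We take the five remaining components, with gain $5$, as measurement noise, so that $H$ is invertible.

The only nonlinear terms are $9.8\tan\phi_i$, $i=1,2$, and both angles are measured. On the constraint set $|\phi_i|\le\pi/6$, we have $|\tan''|\le1.54$. We extend $\tan$ outside this interval with bounded slope and no larger curvature.

The linear part is observable, so Assumption 2 holds. The sampling time cancels in $Jf$, and Assumption 3(a) holds with $L=378\ge25\cdot9.8\cdot1.54$ for all $r\le1.3\cdot10^{-3}$. For this example, the non-falsified sets are therefore exactly convex, and Theorems 2–4 apply with $\Lambda=0$ for sufficiently large $M$.

#### Limits of the separation principle

**Proposition 1** (Rate). *There is a scalar linear system satisfying Assumptions 1–3, with fixed constraints, for which $w_D^\star-w^\star\ge2^{-D-1}$ for all $D\ge1$.*

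*Proof.* Take $x^+=x/2+w_1$, $y=w_2$, $\mathbb E_0=\{0\}$, and the constraint $|x_t-u_t|\le1$. For zero outputs and level $r$, the non-falsified sets increase to $(-2r,2r)$. Hence $w^\star\le1/2$. The feedback $u_t=2^{-D}x_{t-D}$, with $u_t=0$ for $t<D$, is safe whenever $2r(1-2^{-D})\le1$. ∎

**Proposition 2** (Separate noise bounds). *Consider $x^+=x+w$, $y=x+v$ in $\mathbb R^2$, where level $r$ means $\|w\|_*\le r$ and $\|v\|_*\le r$. Let $\|\cdot\|_*$ be the maximum norm and $1<r<1+1/D$, or the Euclidean norm and $1<r<\sqrt{1+1/D^2}$. Then there are a segment $\mathbb E_0$, depending only on the norm, and convex constraints for which a $D$-delayed state feedback is safe at level $r$, but no output feedback is safe at level $1$.*

*Proof.* Take $e=(1,-1)$ and $a=(1,1)$ for the maximum norm. Take $e=(1,0)$ and $a=(0,1)$ for the Euclidean norm. Let $\mathbb E_0$ be the segment from $-e$ to $e$. Impose constraints only at time $D$, namely $u_D\in\mathbb Re$ and $\|x_D-u_D\|_*\le rD$. The choice $u_D=x_0$ is safe at level $r$.

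At level $1$, both trajectories $x_k=ka\pm e$ can produce the outputs $y_k=ka$. For any $u_D\in\mathbb Re$, one of them has $\|x_D-u_D\|_*\ge D+1$, respectively $\|x_D-u_D\|_*\ge\sqrt{D^2+1}$. ∎

**Proposition 3** (Unmeasured nonlinearity). *Consider $x^+=x/2+w_1$, $y=h(x)+w_2$, with $h(x)=\Lambda(1-\cos x)$, $0<\Lambda\le1/100$ and $\mathbb E_0=[-1,1]$. This system satisfies Assumptions 1, 2 and 3(b). For every $D$, there are output-dependent constraints for which a $D$-delayed state feedback is safe at level $r=1+\Lambda/10$, but no output feedback is safe at level $1$.*

*Proof.* The assumptions hold with $H=I$, $W(x,z)=|x-z|$, $\eta=1/2$ and $\gamma=1$. Let $y^*_k=1+h(1)$ for even $k$, and $y_k^*=\sqrt7/4+h(1/2)$ for odd $k$. Fix an odd $T\ge D$, and require $u_Tx_T>0$ if $y_{[0,T-1]}=y^*_{[0,T-1]}$. Both trajectories $\pm(1,\frac12,1,\frac12,\dots)$ are $1$-consistent with $y^*$. Hence no output feedback is safe at level $1$.

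Now take any trajectory that is $r$-consistent with $y^*_{[0,T-1]}$, and recall that $0\le h\le2\Lambda$.

- At even times, $w_2\le r$ gives $\cos x_k\le\cos1+0.1$, so $|x_k|\ge0.85$. Also $w_2\ge0.98$, so $|w_1|\le0.21$.
- At odd times, $w_2\ge\sqrt7/4-0.02$, so $|w_1|\le0.77$.

If $k\le T-3$ is even and $x_k\ge0.85$, then
$$x_{k+2}\ge0.85/4-0.21/2-0.77>-0.85,$$
and hence $x_{k+2}\ge0.85$. By symmetry, the sign is constant over even times. It carries over to $x_T$ because $0.85/2>0.21$. Thus $u_T=x_0$ is safe at level $r$. ∎

Here $R=8r$, so the term $\Lambda R^2$ in (4) has the correct order, however large the delay is.

## VI. Conclusion

Under a common ellipsoidal noise bound and exponential detectability, with measured nonlinearities of moderate curvature, constrained output feedback is exponentially close to delayed state feedback. The reason is that one selected past state generates almost the entire non-falsified set. This gives convex estimators with logarithmic windows, recursively feasible MPC and, for compact constraints, near-optimal controllers with quasi-polynomially many states. General smooth nonlinearities add a quadratic loss, which is unavoidable in the worst case.

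The guaranteed rate $\rho$ has not been optimized and can be very close to one. The analysis assumes exact solutions of the convex programs, and it does not make the design of the delayed state feedback easy. Like other set-membership methods, the estimator is not protected against outliers. Noise that does not enter every equation is not covered.

## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "Robust output feedback model predictive control using online estimation bounds," arXiv:2105.03427, 2021.

[2] D. P. Bertsekas and I. B. Rhodes, "Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[3] J. S. Shamma and K.-Y. Tu, "Set-valued observers and optimal disturbance rejection," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[4] B. Houska, "Intrinsic separation principles," arXiv:2307.04146, 2023.

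[5] D. Q. Mayne, S. V. Raković, R. Findeisen, and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, vol. 42, 2006.

[6] A. Bemporad and A. Garulli, "Output-feedback predictive control of constrained linear systems via set-membership state estimation," *Int. J. Control*, vol. 73, 2000.

[7] L. Chisci and G. Zappa, "Feasibility in predictive control of constrained linear systems: the output feedback case," *Int. J. Robust Nonlinear Control*, vol. 12, 2002.

[8] F. D. Brunner, M. A. Müller, and F. Allgöwer, "Enhancing output-feedback MPC with set-valued moving horizon estimation," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[9] J. S. Shamma and K.-Y. Tu, "Approximate set-valued observers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] J. K. Scott, D. M. Raimondo, G. R. Marseglia, and R. D. Braatz, "Constrained zonotopes: A new tool for set-based estimation and fault detection," *Automatica*, vol. 69, 2016.

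[11] N. Holzinger and M. Althoff, "A comparison of set-based observers for nonlinear systems," arXiv:2602.03646, 2026.

[12] Y. Cong, X. Wang, and X. Zhou, "Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective," arXiv:2203.13966, 2022.

[13] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, vol. 23, 2022.

[14] N. Golowich, A. Moitra, and D. Rohatgi, "Planning and learning in partially observable systems via filter stability," in *Proc. ACM Symp. Theory of Computing*, 2023.

[15] B. T. Polyak, "Convexity of nonlinear image of a small ball with applications to optimization," *Set-Valued Analysis*, vol. 9, 2001.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Comput. Syst. Sci.*, vol. 29, 1984.

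## Appendix: Lower bound on the estimator memory

**Proposition 4.** *Consider $x^+=Ax+(w_1,w_2)$, $y=w_3$, with $A=\operatorname{diag}(1/2,1/32)$ and $\mathbb E_0=\{0\}$. Any estimator that guarantees $\mathbb E_t^1\subseteq\hat{\mathbb E}_t\subseteq\mathbb E_t^{1+\delta}$ for all $1$-consistent data needs $\Omega(\log^2(1/\delta))$ bits of memory as $\delta\to0$.*

*Proof.* Let $\delta\le1$ and $T=\lfloor\frac1{10}\log_2(1/\delta)\rfloor$. For $s\in[1/2,1]^T$, use the data $y_{T-1-j}=\sqrt{1-s_j^2}$, $j=0,\dots,T-1$. Then $\mathbb E_T^1=\bigoplus_js_jA^j\mathbb B$. Its support function in direction $(\theta,1)$ is
$$\sigma_s(\theta)=\sum_{j=0}^{T-1}s_j2^{-j}\sqrt{\theta^2+16^{-2j}} .$$
At level $1+\delta$, each radius $s_j$ grows by at most $3\delta$. Hence the support function grows by at most $14\delta$ for $\theta\in[0,2]$. If $s$ and $\tilde s$ give the same estimate, then $|\sigma_s-\sigma_{\tilde s}|\le14\delta$ on $[0,2]$.

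Put $c_j=2^{-j}(s_j-\tilde s_j)$. Taking the second difference at $0$, $16^{-i}$ and $2\cdot16^{-i}$ gives
$$\Big|\sum_jc_j\,\psi(16^{i-j})\Big|\le56\cdot16^i\delta,\qquad\psi(\tau):=\tau-2\sqrt{1+\tau^2}+\sqrt{4+\tau^2}.$$
We have $\psi(1)>0.4$ and $\psi(\tau)\le\tau$. Moreover, $0\le\psi(\tau)\le1/\tau$, because the second derivative of $\theta\mapsto\sqrt{\theta^2+\tau^2}$ lies in $[0,1/\tau]$. The coefficients with $j\ne i$ therefore sum to at most $2/15$.

Choosing $i$ with maximal $|c_i|$ yields $\max_j|c_j|\le224\cdot16^T\delta$. Consequently,
$$\|s-\tilde s\|_\infty\le224\cdot32^T\delta\le224\sqrt\delta .$$
All points of a grid with spacing $250\sqrt\delta$ in $[1/2,1]^T$ thus give different estimates at time $T$. There are at least $(500\sqrt\delta)^{-T}$ such points, and the logarithm of this number is $\Omega(\log^2(1/\delta))$. ∎
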